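# A SPECTROGRAM FORMULA FOR THE MINIMAX RATE IN THE NOISY CONVOLUTION MODEL WITH OPTIMAL DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $f$ on $\mathbb R^D$ is to be recovered from $n$ noisy values of $f\star g$, taken at points chosen by the statistician. The kernel $g$ is known, or is picked at each observation from a known family. We assume that the errors are Gaussian, that $f$ lies in a weighted Sobolev ball with smoothness $s>0$ and decay $\alpha>D/2$ (a Sobolev-Hermite ball if $\alpha=s$), and that the noiseless observations are uniformly bounded on this ball. Under no other condition on the kernels, we determine the minimax $\mathbb L^2$ risk over all designs, sequential or not, up to factors depending only on $D,s,\alpha$ and the signal-to-noise ratio. The variance term is the value of a convex program built on the spectrogram of the kernel. The condition $\alpha>D/2$ cannot be weakened. We deduce a necessary and sufficient condition for consistency, and explicit rates in examples. On the line, we show that integrable ordinary smooth kernels with the same Fourier modulus can have different minimax exponents over Sobolev-Hermite balls, and we find the order of moment that prevents this. A two-stage procedure satisfies an oracle inequality over Sobolev-Hermite balls of known radius.

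*Key words:* Convolution model; Minimax risk; Optimal design; Sobolev-Hermite spaces; Spectrogram

*AMS Classification:* 62G08 - 62C20 - 62K05

## 1. Introduction

We observe

$$y_i=f\star g_i(x_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $f:\mathbb R^D\to\mathbb R$ is unknown and the errors are i.i.d. and centered, with known variance $\sigma^2\in(0,\infty)$. The statistician chooses the points $x_i\in\mathbb R^D$ and picks the kernels $g_i$ in a known family $\mathcal G$. The main case is $\mathcal G=\{g\}$. Larger families cover multichannel deconvolution and tomography.

Sacko (2022) studied this model on the line, with equispaced points in $[-T,T]$. He built two Hermite estimators and bounded their risks. His general rates require an ordinary smooth kernel, a uniformly invertible Gram matrix, and Sobolev-Hermite regularity of $f\star g$. They come without a lower bound for $f$. Fourier estimators on expanding grids were considered by Birke et al. (2010) and Hildebrandt et al. (2014), also under conditions on the Fourier transform $g^*$. Biedermann et al. (2011) optimized the design for given regularized estimators.

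For periodic functions in white noise, the Fourier basis diagonalizes both the convolution and the Sobolev ball. The minimax risk is then known up to a constant for every kernel, see Pinsker (1980), Donoho et al. (1990) and, for the boxcar, Johnstone and Raimondo (2004). In Model (1), the convolution, the ball and the design have no common eigenbasis. Pathak et al. (2024) express the minimax risk on an ellipsoid, for a given design law, through an optimization over covariance operators that involves the whole information operator; see also Juditsky and Nemirovski (2018). In density deconvolution on the line, kernels whose transforms have structured zeros were treated by Hall and Meister (2007), Meister (2008) and Belomestny and Goldenshluger (2021). The use of the decay of $f$ to get across zeros of $g^*$ appears in the last two papers.

We ask the following question: given an arbitrary kernel, where should one measure, and how well can $f$ then be estimated? Let $\psi_j$ be a wave packet of width $T$ and frequency $j/T$, and set

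$$V(T,\ell)=\inf_{\mu}\ \sum_{j\in\mathbb Z^D,\ |j|_\infty\le T\ell}\Big(\int|\psi_j\star g(x)|^2\,\mu(dg,dx)\Big)^{-1}, \tag{2}$$

where $\mu$ ranges over the probability measures on $\mathcal G\times\mathbb R^D$. Suppose that the errors are Gaussian, that $f$ ranges over a ball of squared radius $L$, smoothness $s$ and decay $\alpha>D/2$, and that $f\star g(x)$ is uniformly bounded. Our main result, Theorem 3.5, states that at bounded signal-to-noise ratio the minimax risk over all designs has the order of

$$r_n=\min\Big\{L,\ \inf_{T,\ell\ge1}\Big(LT^{-2\alpha}+L\ell^{-2s}+\frac{\sigma^2}{n}V(T,\ell)\Big)\Big\}. \tag{3}$$

The result is non-asymptotic. The transform $g^*$ may have arbitrary zeros and an arbitrary phase, and need not even be a function. To our knowledge, no such formula was available.

Only the diagonal of the information matrix appears in (2). The main point of the proof is that the other entries cost a constant factor, once the design points are moved by a heavy-tailed random shift of size $T$. We combine this with classical tools: the equivalence theorem of optimal design (Kiefer and Wolfowitz (1960)), a perturbation argument in the spirit of Paley and Wiener (1934), and the van Trees inequality.

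Section 2 gives the setting. Section 3 contains the design, the estimator and the main theorem. Rates for specific kernels are computed in Section 4, and the adaptive procedure is described in Section 5. The proofs are in Section 6, and technical tools are in the Appendix.

## 2. Setting and variance term

### 2.1. Notations

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $\mathbb L^2(\mathbb R^D)$, $|\cdot|$ for Euclidean norms, and $t^*(u)=\int e^{\mathrm iu\cdot x}t(x)dx$. The positive constants $c,C$ may change from line to line. They depend only on $D,s,\alpha$ and on the fixed quantities $\psi,\beta$ introduced below. In statements on specific rates (Section 4, its proofs, and the last part of Theorem 5.1), constants may also depend on the kernel, $L$ and $\sigma$, and we use the symbols $\lesssim$ and $\asymp$.

### 2.2. Regularity spaces

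For $s,\alpha>0$, let $W^{s,\alpha}$ be the Hilbert space of real functions with

$$\|f\|_{s,\alpha}^2=\int(1+|x|^2)^{\alpha}f(x)^2dx+\int(1+|u|^2)^s|f^*(u)|^2du<\infty,$$

and let $W^{s,\alpha}(L)=\{f:\|f\|^2_{s,\alpha}\le L\}$.

Let $S_d$ be the span of the Hermite functions of total degree less than $d$, with $S_0=\{0\}$, and let $f_d$ be the orthogonal projection of $f$ on $S_d$. The squared norm $\|f\|_{s,s}^2$ is equivalent to $\sum_{d\ge1}d^s\|f_d-f_{d-1}\|^2$, see Shubin (2001) and Bongioanni and Torrea (2006). Thus $W^{s,s}$ is the Sobolev-Hermite space.

The kernels are real tempered distributions. We make two assumptions.

**(A1)** $s>0$ and $\alpha>D/2$.

**(A2)** There is $B<\infty$ such that $|t\star g(x)|\le B\|t\|_{s,\alpha}$ for all $g\in\mathcal G$, $x\in\mathbb R^D$ and all real Schwartz functions $t$.

Set $\mathcal Z=\mathcal G\times\mathbb R^D$ and $h_f(z)=f\star g(x)$ for $z=(g,x)$. By (A2) and density, $h_f$ is defined for every $f\in W^{s,\alpha}$. We endow $\mathcal Z$ with the $\sigma$-field generated by these functions.

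**Comment on (A2).** Under (A1), $W^{s,\alpha}\subset\mathbb L^1\cap\mathbb L^2$, so (A2) holds for any kernel in $\mathbb L^2$ or $\mathbb L^\infty$. By the Cauchy-Schwarz inequality, it also holds if $|g^*(u)|=O((1+|u|)^{-\gamma})$ on $\mathbb R^D$ with $s+\gamma>D/2$. In particular, every finite signed measure is allowed when $s>D/2$.

### 2.3. Designs and minimax risk

In a *sequential design*, $z_i=(g_i,x_i)$ is a measurable function of $y_1,\dots,y_{i-1}$ and of an auxiliary random variable independent of the errors. Deterministic and i.i.d. designs are special cases. Define

$$\mathcal R_n=\inf_{\text{design},\,\widehat f}\ \sup_{f\in W^{s,\alpha}(L)}\mathbb E\|\widehat f-f\|^2,$$

where the infimum is over all sequential designs and all estimators.

### 2.4. The spectrogram and the variance term

Let $Q=(-\frac12,\frac12)^D$. Fix once and for all a function $\psi$ with $\|\psi\|=1$ such that $\psi^*\in C_c^\infty(Q)$ is even, nonnegative and positive at $0$. Then $\psi$ is real and even, and $\psi(0)>0$. For $T,\ell\ge1$ and $j\in\mathbb Z^D$, put

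$$\psi_j(x)=T^{-D/2}\psi(x/T)e^{-\mathrm ij\cdot x/T},\qquad Q_j=(j+Q)/T,\qquad J=\{j:|j|_\infty\le T\ell\}.$$

The transform $\psi_j^*(u)=T^{D/2}\psi^*(Tu-j)$ is supported in the cell $Q_j$, so the $\psi_j$ are orthonormal. Set

$$G_j(z)=\psi_j\star g(x),\qquad I_j(\mu)=\int|G_j|^2d\mu .$$

The function $|G_j|^2$ is the spectrogram of $g$ at position $x$ and frequency $j/T$. It is bounded by (A2). Definition (2) reads $V(T,\ell)=\inf_\mu\sum_{j\in J}1/I_j(\mu)$, with $1/0=\infty$.

**Lemma 2.1.** *Assume (A2).*

*(i) The infimum in (2) can be restricted to finitely supported measures. It is finite if and only if no $G_j$, $j\in J$, vanishes identically.*

*(ii) With $q$ ranging over the probability vectors on $J$,*

$$\frac1{V(T,\ell)}=\min_q\ \sup_{z\in\mathcal Z}\ \sum_{j\in J}q_j^2|G_j(z)|^2. \tag{4}$$

## 3. Spectrogram approach for the estimation of $f$

### 3.1. Estimation procedure

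Fix $T,\ell\ge1$ with $V(T,\ell)<\infty$, and fix $\beta\in(D/2,\alpha]$. Let $k$ be the probability density proportional to $(1+|x|)^{-2\beta}$, and let $k_T=T^{-D}k(\cdot/T)$.

*The design.* Take a finitely supported $\mu$ with $\sum_{j\in J}1/I_j(\mu)\le4V(T,\ell)$. Let $\nu$ be the law of $(g,x+T\xi)$, where $(g,x)\sim\mu$ and $\xi\sim k$ are independent. It involves finitely many kernels. On these it has a positive density $p(g,x)$ with respect to counting measure times Lebesgue measure. The shift is essential: if $g$ is the Dirac mass, the best $\mu$ in (2) is a single point.

*The statistics.* Convolutions of functions on $\mathcal Z$ act on the variable $x$. For $j\in J$, define

$$\Lambda_j(y)=\frac1{I_j(\nu)}\int G_j(g,x-y)\overline{G_j(g,x)}\,d\nu(g,x),\qquad \theta_j(t)=T^{-D/2}\int t(y)\Lambda_j(y)dy,$$

$$a_j=T^{-D/2}\,\frac{(\overline{G_j}\,p)\star\overline{\psi_j}}{I_j(\nu)\,p},\qquad \widehat\theta_j=\frac1n\sum_{i=1}^ny_i\,a_j(z_i).$$

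We write $\theta(t)$, $a(z)$ and $\widehat\theta$ for the corresponding vectors of $\mathbb C^J$.

*The estimator.* Let $\mathbb H$ be the space of real functions with $\|t\|_T^2=\int t(x)^2(1+|x|/T)^{2\beta}dx<\infty$. For $\delta>0$, set

$$\operatorname{pen}(t)=\int_{|x|>\delta T}t(x)^2(1+|x|/T)^{2\beta}dx+\int_{|u|>\ell/2}|t^*(u)|^2du .$$

**Lemma 3.1.** *Assume (A1) and (A2). There are $\delta,c,C>0$, depending only on $D,\beta,\psi$, such that:*

*(i) $c\|t\|_T^2\le|\theta(t)|^2+\operatorname{pen}(t)\le C\|t\|_T^2$ for all $t\in\mathbb H$;*

*(ii) $\int h_f\,a_j\,d\nu=\theta_j(f)$ for all $f\in W^{s,\alpha}$ and $j\in J$;*

*(iii) $\int|\sum_{j\in J}w_ja_j|^2d\nu\le C\sum_{j\in J}|w_j|^2/I_j(\mu)$ for all $w\in\mathbb C^J$.*

With this $\delta$, define

$$\widehat f=\underset{t\in\mathbb H}{\arg\min}\ \big\{|\widehat\theta-\theta(t)|^2+\operatorname{pen}(t)\big\}. \tag{5}$$

By (i), the minimizer exists, is unique, and is linear in $(y_1,\dots,y_n)$.

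### 3.2. Risk bound

**Proposition 3.2.** *Assume (A1) and (A2).*

*(i) If the $z_i$ are i.i.d. with law $\nu$, then for every $f\in W^{s,\alpha}$,*

$$\mathbb E\|\widehat f-f\|^2\le C\Big(\operatorname{pen}(f)+\frac{\sigma^2+\|h_f\|_\infty^2}{n}V(T,\ell)\Big).$$

*(ii) There are deterministic points $z_1,\dots,z_n$ for which*

$$\sup_{f\in W^{s,\alpha}(L)}\mathbb E\|\widehat f-f\|^2\le C\Big(LT^{-2\alpha}+L\ell^{-2s}+\frac{\sigma^2+B^2L}{n}V(T,\ell)\Big). \tag{6}$$

On Sobolev-Hermite balls, ordinary least squares in the Hermite basis can replace (5). The relevant Gram matrix is then uniformly invertible, whatever the kernel. The analogous property is Assumption (A0) in Sacko (2022).

**Proposition 3.3.** *Assume (A1) and (A2) with $\alpha=s$, and let $T=\ell=R$. There is $c_0>0$, depending only on $D,\beta,\psi$, such that for $d=\lfloor c_0R^2\rfloor$ we have $\|t\|\le C|\theta(t)|$ on $S_d$. Moreover, (6) holds for the estimator $\widehat f_d=\arg\min_{t\in S_d}|\widehat\theta-\theta(t)|^2$.*

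### 3.3. Lower bound and minimax risk

**Proposition 3.4.** *Assume (A2) and Gaussian errors. For all $T,\ell\ge1$,*

$$\mathcal R_n\ge c\min\Big\{LT^{-2\alpha},\ L\ell^{-2s},\ \frac{\sigma^2}nV(T,\ell)\Big\}.$$

The two bounds match, which gives our main result.

**Theorem 3.5.** *Assume (A1), (A2) and Gaussian errors, and let $r_n$ be given by (3). For all $n\ge1$, $\sigma>0$ and $L>0$,*

$$c\,r_n\le\mathcal R_n\le C\Big(1+\frac{B^2L}{\sigma^2}\Big)r_n, \tag{7}$$

*where $c$ and $C$ depend only on $D,s,\alpha$ and the fixed function $\psi$. The upper bound is attained by a deterministic design and a linear estimator, and needs only a finite error variance. Both bounds remain true if the infimum in (3) is restricted to $\ell\in\{1,2,4,\dots\}$ and $T=\ell^{s/\alpha}$.*

In particular, sequential designs do not improve the rate when the ball is known.

**Corollary 3.6.** *Under the assumptions of Theorem 3.5, $\mathcal R_n\to0$ if and only if there is no nonempty open set on which all the distributions $g^*$, $g\in\mathcal G$, vanish.*

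Thus $g^*$ may vanish on a set of positive measure. The condition on $\alpha$ is sharp.

**Proposition 3.7.** *If $s>0$ and $0<\alpha\le D/2$, there is a Schwartz kernel for which $r_n\to0$ but $\inf_n\mathcal R_n>0$.*

## 4. Rates of convergence for specific kernels

In this section the errors are Gaussian, $L$ and $\sigma$ are fixed, and $\rho=s/\alpha$. By Theorem 3.5, if $V(\ell^\rho,\ell)\asymp\ell^{b}$ for large dyadic $\ell$ and some $b>0$, then

$$\mathcal R_n\asymp n^{-2s/(2s+b)}. \tag{8}$$

A kernel is ordinary smooth of order $\gamma\ge0$ if

**(A3)** $|g^*(u)|\asymp(1+|u|^2)^{-\gamma/2}$ on $\mathbb R^D$.

### 4.1. Kernels with light tails, and tomography

When $g$ has enough moments, $V$ is governed by local averages of $|g^*|^2$.

**Proposition 4.1.** *Let $\mathcal G=\{g\}$, where $g$ is a finite signed measure, and put $M_j=T^D\int_{Q_j}|g^*|^2$.*

*(i) We have $V(T,\ell)\ge cT^D\sum_{j\in J}M_j^{-1}$.*

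*(ii) Suppose that $g$ has a finite absolute moment of integer order $r\ge1$. There is $C_1$ such that, whenever $\min_JM_j\ge C_1T^{-2r}$, the uniform law $\mu$ on $[-T,T]^D$ satisfies $I_j(\mu)\ge cT^{-D}M_j$ for all $j\in J$. In that case $V(T,\ell)\asymp T^D\sum_{j\in J}M_j^{-1}$.*

**Proposition 4.2.** *Assume (A1). In each case of Table 1, (A2) holds and the minimax rate is given by (8).*

| Kernels | Condition | $V(T,\ell)$ for $T=\ell^\rho$ large | $b$ |
|---|---|---|---|
| A finite measure with (A3) and all moments | $s+\gamma>D/2$ | $T^{2D}\ell^{2\gamma+D}$ | $2\gamma+D+2D\rho$ |
| Indicator of the unit ball (boxcar, out-of-focus blur) | none | $(T\ell)^{2D+1}$ | $(2D+1)(1+\rho)$ |
| Surface measures of all hyperplanes through $0$ (tomography) | $D\ge2$, $\frac1s+\frac{D-1}\alpha<2$ | $T^{D+1}\ell^{2D-1}$ | $2D-1+(D+1)\rho$ |

TABLE 1. Order of the variance term, and value of $b$ in (8).

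As $\rho\to0$, the first and third lines give the classical exponents on a bounded domain, see Korostelev and Tsybakov (1993).

### 4.2. Ordinary smooth kernels and the phase of $g^*$

In the white noise model on the whole line, two kernels with the same $|g^*|$ give equivalent experiments. This fails in Model (1). The phase of $g^*$ can spread $f\star g$ over a long interval, which must then be covered with $n$ points.

**Theorem 4.3.** *Let $D=1$, $\alpha=s>1/2$, $\gamma>0$ and $m\ge0$. Put $\eta_m=2(\gamma-m)_+/(2m+1)$.*

*(i) If $g$ satisfies (A3) and $\int(1+|x|)^m|g(x)|dx<\infty$, then*

$$n^{-2s/(2s+2\gamma+3)}\lesssim\mathcal R_n\lesssim n^{-2s/(2s+2\gamma+3+\eta_m)}.$$

*(ii) For every $\eta\in[0,\eta_m)$, there is a real kernel with $|g^*(u)|=(1+u^2)^{-\gamma/2}$ and $\int(1+|x|)^m|g(x)|dx<\infty$ such that, for all $s>1/2$,*

$$\mathcal R_n\asymp n^{-2s/(2s+2\gamma+3+\eta)}.$$

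Hence (A3) and a moment of order $m$ determine the rate if and only if $m\ge\gamma$. For a kernel that is only integrable, the effective degree of ill-posedness can be as close to $2\gamma$ as one wishes, but not larger. The kernels in (ii) are not required to be nonnegative.

**Remark 1.** By (i), no design reaches the rate $n^{-s/(s+\gamma+1)}$ on a full Sobolev-Hermite ball. The bounds of that order in Sacko (2022) treat $T$ as a constant and assume that the inverse Gram matrix $\Psi_d^{-1}$ is bounded uniformly in $d$. These requirements conflict, because inequality (5) of that paper gives $\operatorname{tr}\Psi_d\le CTd^{5/6}$. With $T\asymp\sqrt d$, as in its Appendix B, its variance term $Td^{\gamma+1}/n$ leads to the exponent $2s/(2s+2\gamma+3)$.

## 5. Adaptive procedure

We now take $\alpha=s$ unknown and $T=\ell=R$. Since the design depends on $R$, we select $R$ from a pilot sample.

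Fix $\beta>D/2$ and $L>0$. Assume that (A2) holds with $s=\alpha=\beta$, and that $V(R):=V(R,R)$ is finite for all $R$. Put $v=\sigma^2+B^2L$ and

$$U(R)=\inf_\mu\max_{j\in J}1/I_j(\mu)\le V(R).$$

By averaging two nearly optimal measures, we can choose the measure $\mu$ of Section 3.1 so that also $\max_j1/I_j(\mu)\le4U(R)$. Call $\nu_R$ the resulting design law. Let

$$\mathcal M_n=\{1,2,4,\dots\}\cap[1,n],\qquad K=2\lceil12\log n\rceil+1,\qquad N=\lfloor n/(4K|\mathcal M_n|)\rfloor,$$

and take $n$ large enough that $N\ge1$.

*First stage.* For each $R\in\mathcal M_n$, compute $2K$ estimators $\widehat f_R^{\,1},\dots,\widehat f_R^{\,2K}$ by (5), each from $N$ new observations drawn with $\nu_R$. For $R<R'$, let $\widehat\Delta_{R,R'}$ be the median of the $K$ numbers

$$\big\langle\widehat f_R^{\,2i-1}-\widehat f_{R'}^{\,2i-1},\ \widehat f_R^{\,2i}-\widehat f_{R'}^{\,2i}\big\rangle,\qquad i=1,\dots,K. \tag{9}$$

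With an empty maximum equal to $0$, define

$$\Gamma(R)=\kappa\frac vn\Big(V(R)+\frac{n^2}{N^2}U(R)\Big),\qquad \widehat A(R)=\max_{R'\in\mathcal M_n,\,R'>R}\big(\widehat\Delta_{R,R'}-\Gamma(R)-\Gamma(R')\big)_+ .$$

Let $\widehat R$ minimize $\widehat A+\Gamma$ over $\mathcal M_n$. This rule follows Goldenshluger and Lepski (2011). The use of medians goes back to Nemirovsky and Yudin (1983).

*Second stage.* Compute (5) from $\lfloor n/2\rfloor$ new observations drawn with $\nu_{\widehat R}$. Let $\widetilde f$ be its projection on the ball $\{\|t\|^2\le L\}$.

**Theorem 5.1.** *Under the assumptions of this section, there is $\kappa=\kappa(D,\beta,\psi)$ such that, for every $s\ge\beta$ and any centered errors of variance $\sigma^2$,*

$$\sup_{f\in W^{s,s}(L)}\mathbb E\|\widetilde f-f\|^2\le C\min_{R\in\mathcal M_n}\Big\{LR^{-2s}+\frac vn\big(V(R)+U(R)\log^4n\big)\Big\}+\frac{4L}n. \tag{10}$$

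*If $V(R)\asymp R^b$ and $U(R)\lesssim R^{b'}$ for dyadic $R$, with $0\le b'<b$, the right-hand side is $O(n^{-2s/(2s+b)})$.*

The last condition holds in Table 1 with $\rho=1$, in Theorem 4.3 (ii), and in Theorem 4.3 (i) when $m\ge\gamma$. In these cases $\widetilde f$ reaches the rate (8) with no logarithmic loss.

## 6. Proofs

### 6.1. Proofs of Section 2

*Proof of Lemma 2.1.* Let $\mathcal K\subset\mathbb R^J$ be the closed convex hull of the vectors $(|G_j(z)|^2)_{j\in J}$, $z\in\mathcal Z$. It is compact and contains every vector $(I_j(\mu))_j$. Those coming from finitely supported measures are dense in it. The map $I\mapsto\sum_j1/I_j$ is continuous from $\mathcal K$ to $(0,\infty]$, so $V=V(T,\ell)$ is its minimum. If no $G_j$ vanishes identically, an average of $|J|$ Dirac masses makes all the $I_j$ positive. This proves (i).

If $G_j\equiv0$ for some $j\in J$, both sides of (4) vanish. Otherwise, the Cauchy-Schwarz inequality gives $1\le(\sum_j1/I_j)(\sum_jq_j^2I_j)$, so the right side of (4) is at least $1/V$. Let $I^\circ$ be a minimizer in $\mathcal K$. Differentiating along the segment from $I^\circ$ to $(|G_j(z)|^2)_j$ gives

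$$\sum_j|G_j(z)|^2/(I_j^\circ)^2\le V\qquad\text{for all }z.$$

Hence $q_j=1/(VI_j^\circ)$ attains the value $1/V$. □

### 6.2. Proofs of Section 3

*Proof of Lemma 3.1.* One of $|y|$ and $|x-y|$ is at least $|x|/2$, so $k\star k\le Ck$. Consequently

$$p\star k_T\le Cp. \tag{11}$$

Fix a real even Schwartz function $\chi$ with $\chi^*=1$ on $Q$, so that $\psi\star\chi=\psi$. For each $g$, the bounded function

$$y\mapsto e^{\mathrm ij\cdot y}G_j(g,Ty) \tag{12}$$

is the convolution of a tempered distribution with $\psi$. It is therefore unchanged by convolution with $\chi$. Since $|\chi|\le Ck$, Jensen's inequality gives $|G_j|^2\le C|G_j|^2\star k_T$. Integrating against $\mu$, we get

$$I_j(\mu)\le CI_j(\nu). \tag{13}$$

*Proof of part (i).* For $j\in J$, set $\omega_j(y)=e^{-\mathrm ij\cdot y}\Lambda_j(Ty)$. This function is bounded and continuous, and $\omega_j(0)=1$. It is a superposition of reflected translates of the functions (12), so $\omega_j\star\chi=\omega_j$. By the Cauchy-Schwarz inequality and (11),

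$$\int|\omega_j|^2k=\int|\Lambda_j|^2k_T\le\frac1{I_j(\nu)}\iint|G_j(g,x-y)|^2k_T(y)\,dy\,d\nu(g,x)\le C.$$

For $j\notin J$, set $\omega_j=\psi/\psi(0)$, which has the same properties.

Apply Lemma A.2 to the function $T^{D/2}t(T\,\cdot)$. Its coefficient $\Theta_j$ equals $\theta_j(t)$ for $j\in J$, and $\langle t,\psi_j\rangle/\psi(0)$ for $j\notin J$. In the second case $Q_j\subset\{|u|>\ell/2\}$, so Bessel's inequality gives

$$\sum_{j\notin J}|\langle t,\psi_j\rangle|^2\le\int_{|u|>\ell/2}|t^*(u)|^2du .$$

The two inequalities of Lemma A.2, together with $\operatorname{pen}(t)\le C\|t\|_T^2$, yield (i).

*Proof of part (ii).* The identity $f\star G_j=h_f\star\psi_j$ holds for Schwartz functions $f$. It extends to $W^{s,\alpha}$ by (A2) and the embedding $W^{s,\alpha}\subset\mathbb L^1$. Since $\psi_j(-x)=\overline{\psi_j(x)}$, Fubini's theorem gives, for any bounded measurable $F$,

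$$\int Fa_j\,d\nu=\frac{T^{-D/2}}{I_j(\nu)}\int(F\star\psi_j)\,\overline{G_j}\,d\nu. \tag{14}$$

For $F=h_f$, the right side is $\theta_j(f)$.

*Proof of part (iii).* Lemma A.1 and the bound $|\psi|\le Ck$ give

$$T^{-D}\sum_j|F\star\psi_j(g,x)|^2=\sum_j\Big|\int F(g,x-Ty)\psi(y)e^{-\mathrm ij\cdot y}dy\Big|^2\le C\,(|F|^2\star k_T)(g,x).$$

Combining this with (14), the Cauchy-Schwarz inequality and (11), we obtain

$$\sum_{j\in J}I_j(\nu)\Big|\int Fa_j\,d\nu\Big|^2\le C\int(|F|^2\star k_T)\,d\nu\le C\int|F|^2d\nu .$$

Each $a_j$ is bounded, by (11) and $T^{-D/2}|\psi_j|\le Ck_T$. We may thus take $F=\overline{\sum_jw_ja_j}$, and then

$$\int|F|^2d\nu=\sum_jw_j\int Fa_j\,d\nu\le\Big(\sum_j\frac{|w_j|^2}{I_j(\nu)}\Big)^{1/2}\Big(C\int|F|^2d\nu\Big)^{1/2}.$$

We conclude with (13). □

*Proof of Proposition 3.2.* The criterion in (5) is no larger at $\widehat f$ than at $f$. By the triangle inequality,

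$$|\theta(\widehat f-f)|^2+\operatorname{pen}(\widehat f-f)\le4\big(|\widehat\theta-\theta(f)|^2+\operatorname{pen}(f)\big).$$

Lemma 3.1 (i) then gives, for every value of $\widehat\theta\in\mathbb C^J$,

$$\|\widehat f-f\|^2\le C\big(|\widehat\theta-\theta(f)|^2+\operatorname{pen}(f)\big). \tag{15}$$

For the i.i.d. design, $\widehat\theta$ is unbiased by Lemma 3.1 (ii). Moreover $\int|a|^2d\nu\le CV(T,\ell)$ by Lemma 3.1 (iii). This proves (i).

For $|x|>\delta T$ we have $(1+|x|/T)^{2\beta}\le C(|x|/T)^{2\alpha}$, because $\beta\le\alpha$. Hence

$$\operatorname{pen}(f)\le C(T^{-2\alpha}+\ell^{-2s})\|f\|_{s,\alpha}^2. \tag{16}$$

To fix the points, we use an averaging argument as in Wasilkowski and Woźniakowski (2001). Let $(e_l)$ be an orthonormal basis of $W^{s,\alpha}$. By (A2), $\sum_lh_{e_l}(z)^2\le B^2$ for all $z$. Put

$$E_l=\frac1n\sum_ih_{e_l}(z_i)a(z_i)-\theta(e_l).$$

Expanding $f\in W^{s,\alpha}(L)$ in this basis gives

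$$\mathbb E\big[|\widehat\theta-\theta(f)|^2\,\big|\,z_1,\dots,z_n\big]\le L\sum_l|E_l|^2+\frac{\sigma^2}{n^2}\sum_i|a(z_i)|^2 .$$

The right side does not depend on $f$. Under the i.i.d. design each $E_l$ is centered, so the mean of the right side is at most $n^{-1}(B^2L+\sigma^2)\int|a|^2d\nu$. Some realization of the design does not exceed this mean. With (15) and (16), this proves (ii). □

*Proof of Proposition 3.3.* For $t\in S_d$, inequality (16) with $s=\alpha=\beta$ and the norm equivalence of Section 2.2 give $\operatorname{pen}(t)\le C(d/R^2)^\beta\|t\|^2$. If $c_0$ is small enough, Lemma 3.1 (i) implies $\|t\|\le C|\theta(t)|$.

By definition of $\widehat f_d$, we have $|\theta(\widehat f_d-f_d)|\le2|\widehat\theta-\theta(f_d)|$. Using Lemma 3.1 (i) again,

$$\|\widehat f_d-f\|^2\le C\big(|\widehat\theta-\theta(f)|^2+\|f-f_d\|_R^2\big).$$

Since $d+1\ge c_0R^2$,

$$\|f-f_d\|_R^2\le C\big(\|f-f_d\|^2+R^{-2s}\|f-f_d\|_{s,s}^2\big)\le CLR^{-2s}.$$

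We conclude as in Proposition 3.2. □

*Proof of Proposition 3.4.* The real functions

$$\widetilde\psi_j=\operatorname{Re}\psi_j+\operatorname{Im}\psi_j=\tfrac{1-\mathrm i}2\psi_j+\tfrac{1+\mathrm i}2\psi_{-j},\qquad j\in J,$$

are orthonormal. As the kernels are real, $\widetilde G_j:=h_{\widetilde\psi_j}$ satisfies $\widetilde G_j^2\le2|G_j|^2$.

For $\vartheta\in\mathbb R^J$, let $f_\vartheta=\sum_j\vartheta_j\widetilde\psi_j$. Its Fourier transform is supported in $\{|u|_\infty\le2\ell\}$. Moreover $f_\vartheta(x)=T^{-D/2}(\psi P)(x/T)$, where $P$ is a $2\pi$-periodic trigonometric polynomial with mean square $|\vartheta|^2$. The periodization of $(1+|y|^2)^\alpha\psi(y)^2$ is bounded, so

$$\|f_\vartheta\|_{s,\alpha}^2\le C(T^{2\alpha}+\ell^{2s})|\vartheta|^2 .$$

Thus $f_\vartheta\in W^{s,\alpha}(L)$ when $|\vartheta|^2\le\tau:=cL/(T^{2\alpha}+\ell^{2s})$.

Let $q$ attain the minimum in (4), and put $t_j=\sqrt{\tau q_j}$. If $q_j=0$, set $\vartheta_j=0$ and drop $j$ from the sums below. Draw the other $\vartheta_j$ independently, with density $t_j^{-1}\cos^2(\pi\vartheta_j/(2t_j))$ on $[-t_j,t_j]$. This density has Fisher information $\pi^2/t_j^2$, and $|\vartheta|^2\le\tau$ always.

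Consider any sequential design, and condition on its auxiliary variable. The density of $(y_1,\dots,y_n)$ is a constant multiple of

$$\exp\Big(-\frac1{2\sigma^2}\sum_i\big(y_i-h_{f_\vartheta}(z_i)\big)^2\Big).$$

The score for $\vartheta_j$ is $\sigma^{-2}\sum_i\varepsilon_i\widetilde G_j(z_i)$, a sum of martingale differences. Under the joint law of $\vartheta$ and the data, its second moment is $F_j=\sigma^{-2}\mathbb E\sum_i\widetilde G_j(z_i)^2$. By (4),

$$\sum_jq_j^2F_j\le\frac{2n}{\sigma^2V(T,\ell)} .$$

Apply Bessel's inequality, then Theorem B.1 to the estimators $\langle\widehat f,\widetilde\psi_j\rangle$, then the Cauchy-Schwarz inequality. This gives

$$\mathbb E\|\widehat f-f_\vartheta\|^2\ge\sum_j\Big(F_j+\frac{\pi^2}{\tau q_j}\Big)^{-1}\ge\Big(\sum_jq_j^2F_j+\frac{\pi^2}\tau\Big)^{-1}\ge\Big(\frac{2n}{\sigma^2V(T,\ell)}+\frac{\pi^2}\tau\Big)^{-1}.$$

The bound does not depend on the auxiliary variable, and the maximal risk dominates the Bayes risk. □

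*Proof of Theorem 3.5.* The zero estimator has risk at most $L$. Together with Proposition 3.2 (ii) for $\beta=\alpha$, this gives the upper bound.

Let $r_n'\ge r_n$ be the quantity (3) with the restricted infimum. It remains to prove $\mathcal R_n\ge cr_n'$. Let $\ell_*$ be the smallest $\ell\in\{1,2,4,\dots\}$ such that

$$\sigma^2V(\ell^{s/\alpha},\ell)/n\ge L\ell^{-2s}.$$

If there is none, then $r_n'=0$ and there is nothing to prove. Otherwise Proposition 3.4 gives $\mathcal R_n\ge cL\ell_*^{-2s}$. If $\ell_*=1$, we use $r_n'\le L$. If $\ell_*>1$, the choice $\ell=\ell_*/2$ gives $r_n'\le3\cdot4^sL\ell_*^{-2s}$. □

*Proof of Corollary 3.6.* Suppose that all the $g^*$ vanish on a nonempty open set. For large $T$ and $\ell$, this set contains a cell $Q_j$ with $j\in J$. Then $V(T,\ell)=\infty$, and Proposition 3.4 gives $\inf_n\mathcal R_n>0$.

Conversely, $G_j\equiv0$ forces every $g^*$ to vanish on the open set $\{\psi_j^*\ne0\}$. If there is no common open set of zeros, then $V(T,\ell)<\infty$ for all $T,\ell$ by Lemma 2.1, and $r_n\to0$. □

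*Proof of Proposition 3.7.* Let $H^\alpha$ be the usual Sobolev space, and let $(u_l)_{l\ge1}$ be dense in $\mathbb R^D$. Since $\alpha\le D/2$, points have zero $H^\alpha$ capacity (Adams and Hedberg (1996)). So there are real even functions $\chi_l\in C_c^\infty$, equal to $1$ on some symmetric open neighborhood $O_l$ of $\{\pm u_l\}$, with arbitrarily small $H^\alpha$ norm.

Start from a real even $F_0\in C_c^\infty$ with $\|F_0\|_{H^\alpha}=1$. Set $F_l=F_{l-1}(1-\chi_l)$, choosing $\chi_l$ so that $\|F_l-F_{l-1}\|_{H^\alpha}\le2^{-l-1}$. The limit $F\in H^\alpha$ is nonzero, has compact support, and vanishes almost everywhere on each $O_l$. A nonzero multiple of it is the Fourier transform of some $f\in W^{s,\alpha}(L)$.

Take $g^*=\sum_l\zeta_l$, where the $\zeta_l\in C_c^\infty(O_l)$ are even, nonnegative, positive at $u_l$, and small enough for the series to converge in the Schwartz space. Then $f\star g=0$, so $f$ and $-f$ cannot be distinguished and $\mathcal R_n\ge\|f\|^2$. On the other hand, $g^*$ vanishes on no open set. Hence $V$ is always finite and $r_n\to0$. □

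### 6.3. Proofs of Section 4

*Proof of Proposition 4.1.* Put $F_j(w)=g^*((j+w)/T)$ and

$$\mathcal EF(y)=(2\pi)^{-D}\int F(w)\psi^*(w)e^{-\mathrm iw\cdot y}dw .$$

Then $|G_j(x)|=T^{-D/2}|\mathcal EF_j(x/T)|$ and $M_j=\|F_j\|^2_{\mathbb L^2(Q)}$. Since $\|\mathcal EF\|_\infty\le C\|F\|_{\mathbb L^2(Q)}$, part (i) follows.

In (ii), the derivatives of order $r$ of $g^*$ are bounded. So $F_j=P_j+O(T^{-r})$ on $Q$, uniformly in $j$, where $P_j$ is a polynomial of degree less than $r$. For a nonzero polynomial $P$, the function $\mathcal EP$ is entire and nonzero. Hence $\|\mathcal EP\|_{\mathbb L^2([-1,1]^D)}$ and $\|P\|_{\mathbb L^2(Q)}$ are equivalent norms on the polynomials of degree less than $r$. For the uniform law $\mu$, this gives

$$(T^DI_j(\mu))^{1/2}\ge cM_j^{1/2}-CT^{-r}.$$

The last term is absorbed when $C_1$ is large. □

*Proof of Proposition 4.2.* Take $T=\ell^\rho$ with $\ell$ large. In the first two cases, (A2) was checked in Section 2.2.

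*Ordinary smooth kernel.* Here $M_j\asymp(1+|j|/T)^{-2\gamma}$. Proposition 4.1 applies with any integer $r>\gamma/\rho$ and gives $V\asymp T^D(T\ell)^D\ell^{2\gamma}$.

*Ball.* The transform $g^*(u)$ is a constant multiple of $|u|^{-D/2}\mathrm J_{D/2}(|u|)$. Let $Z$ be the set of positive zeros of the Bessel function $\mathrm J_{D/2}$. They are simple, and their gaps are bounded above and below. The asymptotics of $\mathrm J_{D/2}$ and of its derivative (Abramowitz and Stegun (1964), Section 9.2) give

$$|g^*(u)|\asymp(1+|u|)^{-(D+1)/2}\operatorname{dist}(|u|,Z).$$

The points of a cell that lie within $\epsilon/T$ of the spheres $\{|u|\in Z\}$ fill a fraction $O(\epsilon)$ of that cell. Therefore, for every $u\in Q_j$,

$$M_j\asymp(1+|u|)^{-D-1}\big(\operatorname{dist}(|u|,Z)+1/T\big)^2.$$

In particular $\min_JM_j\gtrsim\ell^{-D-1}T^{-2}$, and Proposition 4.1 applies for large $r$. Now write $\sum_JM_j^{-1}$ as $T^D$ times an integral over the union of the cells. In polar coordinates, the neighborhood of a zero $\lambda\in Z$ contributes an amount of order $T\lambda^{2D}$ to this integral. Summing over $\lambda\lesssim\ell$ gives $V\asymp T^{2D+1}\ell^{2D+1}$.

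*Hyperplanes.* Let $g_e$ be the surface measure of $e^\perp$, with $|e|=1$. For a Schwartz function $t$, let $\widetilde t(\lambda,y)$, $y\in e^\perp$, be its partial Fourier transform in the direction $e$. Then $|t\star g_e(x)|\le\iint|\widetilde t|$. Under the stated condition, $(1+|\lambda|^{2s}+|y|^{2\alpha})^{-1}$ is integrable, and the Cauchy-Schwarz inequality gives (A2).

By Fourier inversion along $e$,

$$|G_j(g_e,x)|\le G_j(g_e,0)=\frac{T^{D/2-1}}{2\pi}\int_{\mathbb R}\psi^*(\lambda e-j)\,d\lambda .$$

The integral is bounded, and for a given $e$ it is nonzero for $O(T\ell)$ indices $j\in J$. Taking $q$ uniform in (4) yields $V\gtrsim(T\ell)^{2D-1}T^{2-D}$.

Conversely, take $x=0$ and $e$ uniform on the sphere. The integral is bounded below when the line $\mathbb Re$ passes within a small fixed distance of $j$. This has probability at least $c(T\ell)^{1-D}$. So $I_j\gtrsim T^{D-2}(T\ell)^{1-D}$ for all $j\in J$, which gives the matching upper bound. □

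*Proof of Theorem 4.3.* Assumption (A2) holds because $g\in\mathbb L^1$ and $s>1/2$. Take $T=\ell=R$ dyadic, and put $w_j=(1+|j|/R)^{-\gamma}$. For $j\in J$ we have $\|G_j\|\asymp w_j\gtrsim R^{-\gamma}$.

We use the following observation. If a set $E\subset\mathbb R$ carries at least half of $\int|G_j|^2$ for every $j\in J$, then the uniform law on $E$ gives

$$\min_JI_j\gtrsim R^{-2\gamma}/|E|,\qquad V(R,R)\lesssim R^{2\gamma+2}|E|. \tag{17}$$

*Proof of part (i).* Proposition 4.1 (i) gives $V(R,R)\gtrsim R^{2\gamma+3}$, which is the lower bound.

For the upper bound, let $X=R^{1+\eta_m}$. Then $X\ge R$ and $X^{2m+1}\ge R^{2\gamma+1}$. Take $\zeta\in C_c^\infty$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-1,1]$. Split $g$ into $g_1=g\,\zeta(\cdot/X)$ and $g_2=g-g_1$.

We have $g_1^*=(2\pi)^{-1}g^*\star[X\zeta^*(X\,\cdot)]$. So (A3) gives $|g_1^*|\lesssim w_j$ and $|(g_1^*)'|\lesssim Xw_j$ on $Q_j$. By the Plancherel formula,

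$$\|x\,(g_1\star\psi_j)\|\lesssim(X+R)w_j\lesssim Xw_j .$$

Next, $|g_2\star\psi_j|\le H:=|g_2|\star|\psi_0|$ for every $j$, and $\int H\le\epsilon:=CX^{-m}R^{1/2}$. For $A\ge1$, let

$$E=[-AX,AX]\cup\{H>\epsilon/(AX)\}.$$

By Markov's inequality, $|E|\le3AX$. Outside $E$,

$$\|G_j\|_{\mathbb L^2(E^c)}\lesssim\frac{w_j}A+\frac{\epsilon}{\sqrt{AX}}\lesssim\frac{w_j}A+\frac{R^{-\gamma}}{\sqrt A}\lesssim\frac{\|G_j\|}{\sqrt A}.$$

For a large constant $A$, (17) applies and gives $V(R,R)\lesssim R^{2\gamma+3+\eta_m}$. Theorem 3.5 concludes.

*Proof of part (ii).* Let $\phi$ be a real smooth $1$-periodic function that vanishes near the integers and satisfies $\phi(w)=w^2$ on $[\frac14,\frac34]$. Define a smooth odd function $\Phi$ by $\Phi=0$ on $[0,1]$ and

$$\Phi(u)=P^\eta\phi(Pu)\quad\text{for }u\in[P,2P],\qquad P=1,2,4,\dots$$

Set $g^*(u)=(1+u^2)^{-\gamma/2}e^{\mathrm i\Phi(u)}$. The kernel $g$ is real because $\Phi$ is odd.

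*The moment condition.* Write $\check F$ for the inverse Fourier transform of $F$, and $[F]=\int(1+|x|)^m|\check F(x)|dx$. This norm is submultiplicative. It is finite for $(1+u^2)^{-\gamma/2}$, whose inverse transform is integrable with exponential decay.

Put $b_P=(e^{\mathrm iP^\eta\phi}-1)\mathbf 1_{[0,1]}$, which is smooth. Take $\zeta_1\in C_c^\infty(0,\infty)$ equal to $1$ on $[1,2]$. Then

$$g^*(u)=(1+u^2)^{-\gamma/2}+\sum_P\big(F_P(u)+\overline{F_P(-u)}\big),$$

where

$$F_P(u)=(1+u^2)^{-\gamma/2}\zeta_1(u/P)\times\sum_{l=P^2}^{2P^2-1}b_P(Pu-l).$$

By scaling, the first factor has norm $O(P^{-\gamma})$. The inverse transform of the second factor has modulus $P^{-1}|\check b_P(x/P)|\,|\sum_le^{-\mathrm ilx/P}|$. The Dirichlet kernel $|\sum_le^{-\mathrm ily}|$ has integral $O(\log2P)$ over a period. With $\xi_l=\sup_{[2\pi l,2\pi(l+1)]}|\check b_P|$, we obtain

$$[F_P]\lesssim P^{m-\gamma}\log(2P)\sum_{l\in\mathbb Z}(1+|l|)^m\xi_l .$$

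We bound the last sum by the classical argument for $e^{\mathrm i\lambda\phi}$ in the Wiener algebra (Kahane (1970)). Let $\lambda=P^\eta$ and fix an integer $r>m+1$. The functions $b_P(w)$ and $wb_P(w)$ are bounded, and their derivatives of order $r$ are $O(\lambda^r)$. The Sobolev inequality on each interval and the Plancherel formula give

$$\sum_l(1+|l|/\lambda)^{2r}\xi_l^2\lesssim\int(1+|y|/\lambda)^{2r}\big(|\check b_P|^2+|(\check b_P)'|^2\big)dy\lesssim1 .$$

By the Cauchy-Schwarz inequality, $\sum_l(1+|l|)^m\xi_l\lesssim\lambda^{m+1/2}$. Thus

$$[F_P]\lesssim P^{m-\gamma+\eta(m+1/2)}\log(2P).$$

This is summable over dyadic $P$ because $\eta<\eta_m$. Hence $[g^*]<\infty$.

*Upper bound on $V$.* For $j\in J$, we have $|(g^*)'|\lesssim R^{1+\eta}w_j$ on $Q_j$. So $\|xG_j\|\lesssim R^{1+\eta}\|G_j\|$. Applying (17) with $E=[-AR^{1+\eta},AR^{1+\eta}]$ and $A$ large gives $V(R,R)\lesssim R^{2\gamma+3+\eta}$.

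*Lower bound on $V$.* Let $R\ge16$ and $P=R/16$. There are $P^2$ indices $j\equiv8\pmod{16}$ with $j/R\in[P,2P]$, and they all belong to $J$. On their cells, $\Phi''=2P^{2+\eta}$. Theorem B.2, applied with the phase $\Phi(u)-ux$, gives for all $x$

$$|G_j(x)|\lesssim P^{-1-\eta/2}\int\big|\big((1+u^2)^{-\gamma/2}\psi_j^*(u)\big)'\big|du\lesssim R^{-\gamma-(1+\eta)/2}.$$

Each of these indices contributes at least $cR^{2\gamma+1+\eta}$ to the sum in (2), whatever $\mu$. Hence $V(R,R)\gtrsim R^{2\gamma+3+\eta}$, and (8) concludes. □

### 6.4. Proofs of Section 5

*Proof of Theorem 5.1.* The estimator (5) is $\mathcal A\widehat\theta$ for a real-linear map $\mathcal A:\mathbb C^J\to\mathbb L^2$. Taking $f=0$ in (15) shows that $\mathcal A$ has norm at most $C$. At scale $R$, the mean of the estimator is $\overline f_R=\mathcal A\theta(f)$. By (15) and (16),

$$\|\overline f_R-f\|^2\le\mathrm b(R):=CLR^{-2s}.$$

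By Lemma 3.1 (iii), there is $C_0=C_0(D,\beta,\psi)$ with the following property. The covariance operator of the estimator computed from $N'$ observations has trace at most $C_0vV(R)/N'$ and norm at most $C_0vU(R)/N'$. We take $\kappa=3C_0$.

Fix $R<R'$, and put

$$\Delta=\|\overline f_R-\overline f_{R'}\|^2,\qquad \bar u=\frac{C_0v(U(R)+U(R'))}N,\qquad \bar v=\frac{C_0v(V(R)+V(R'))}N .$$

Let $\Sigma$ be the covariance operator of $\widehat f_R^{\,1}-\widehat f_{R'}^{\,1}$. Each product in (9) has mean $\Delta$ and variance at most

$$2\Delta\|\Sigma\|_{op}+\operatorname{tr}(\Sigma^2)\le2\Delta\bar u+\bar u\bar v .$$

By Chebyshev's inequality and $\bar u\le\bar v$, with probability at least $3/4$ its distance to $\Delta$ is at most

$$2\sqrt{2\Delta\bar u+\bar u\bar v}\le\frac\Delta2+6\sqrt{\bar u\bar v}\le\frac\Delta2+\Gamma(R)+\Gamma(R').$$

By Hoeffding's inequality, the median violates this bound with probability at most $e^{-K/8}\le n^{-3}$. So it holds for all pairs on an event $\Omega$ of probability at least $1-1/n$.

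Work on $\Omega$ and fix $R\in\mathcal M_n$. For $R'>R$ we have $\Delta\le4\mathrm b(R)$, so $\widehat A(R)\le6\mathrm b(R)$. By definition of $\widehat R$,

$$\widehat A(\widehat R)+\Gamma(\widehat R)\le6\mathrm b(R)+\Gamma(R).$$

If $\widehat R\ge R$, then $\|\overline f_{\widehat R}-f\|^2\le\mathrm b(R)$. If $\widehat R<R$, then

$$\tfrac12\|\overline f_{\widehat R}-\overline f_R\|^2\le\widehat\Delta_{\widehat R,R}+\Gamma(\widehat R)+\Gamma(R)\le\widehat A(\widehat R)+2\Gamma(\widehat R)+2\Gamma(R).$$

In both cases,

$$\|\overline f_{\widehat R}-f\|^2+\Gamma(\widehat R)\le C(\mathrm b(R)+\Gamma(R)).$$

The left side bounds the risk of $\widetilde f$ conditionally on the first stage. Indeed $\lfloor n/2\rfloor\ge n/3$, and the projection does not increase the distance to $f$. Outside $\Omega$, the loss is at most $4L$. Since $n/N\le C\log^2n$, this proves (10).

For the last assertion, take a dyadic $R\asymp n^{1/(2s+b)}$. Finally, the lower bounds on $I_j$ found in Section 6.3 give $b'=2\gamma+D$, $2D+3$ and $D$ for the three lines of Table 1, and $b'=b-2$ in the stated cases of Theorem 4.3. □

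## Appendix A. Technical Lemmas

The first lemma is the classical square function estimate for congruent cubes, see Córdoba (1981).

**Lemma A.1.** *For a Schwartz function $\zeta$ and any measurable $F$ with $\int|F|^2|\zeta|<\infty$,*

$$\sum_{j\in\mathbb Z^D}\Big|\int F(y)\zeta(y)e^{\mathrm ij\cdot y}dy\Big|^2\le C_\zeta\int|F|^2|\zeta|,$$

*where $C_\zeta$ does not change when $\zeta$ is translated.*

*Proof.* By Parseval's identity, the left side equals

$$(2\pi)^D\int_{[-\pi,\pi]^D}\Big|\sum_{l\in\mathbb Z^D}(F\zeta)(y+2\pi l)\Big|^2dy .$$

The Cauchy-Schwarz inequality in $l$ gives the claim with $C_\zeta=(2\pi)^D\sup_y\sum_l|\zeta(y+2\pi l)|$. □

**Lemma A.2.** *Let $\chi$ be as in the proof of Lemma 3.1. Let $(\omega_j)_{j\in\mathbb Z^D}$ be bounded continuous functions such that*

$$\omega_j\star\chi=\omega_j,\qquad\omega_j(0)=1,\qquad\int|\omega_j|^2k\le A .$$

*Put $\Theta_j(t)=\int t(y)\omega_j(y)e^{\mathrm ij\cdot y}dy$. There are $\delta\in(0,1]$ and $C$, depending only on $D,\beta,\chi,A$, such that whenever $\int|t|^2/k<\infty$,*

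$$\sum_j|\Theta_j(t)|^2\le C\int\frac{|t|^2}k,\qquad \int\frac{|t|^2}k\le C\Big(\sum_j|\Theta_j(t)|^2+\int_{|y|>\delta}\frac{|t|^2}k\Big).$$

*Proof.* We have $1/k(x)\le(1+|x-y|)^{2\beta}/k(y)$. Hence convolution with $|\chi|$ is bounded on $\mathbb L^2(1/k)$, which justifies the use of Fubini's theorem in

$$\Theta_j(t)=\int\omega_j(x)\Big(\int t(y)\chi(y-x)e^{\mathrm ij\cdot y}dy\Big)dx .$$

Apply the Cauchy-Schwarz inequality in $x$ with the weight $k$, and then Lemma A.1. This gives the first inequality:

$$\sum_j|\Theta_j(t)|^2\le CA\iint|t(y)|^2\,\frac{|\chi(y-x)|}{k(x)}\,dx\,dy\le C\int\frac{|t|^2}k .$$

For the second one, let $t_0=t\mathbf 1_{\{|y|\le\delta\}}$ with $\delta\le1$. Since $\omega_j(0)=1$,

$$\omega_j(y)-1=\int\omega_j(x)\big(\chi(y-x)-\chi(-x)\big)dx .$$

Apply the Cauchy-Schwarz inequality in $x$ as before, and then Parseval's identity on $[-\pi,\pi]^D$, which contains the support of $t_0$. We get

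$$\sum_j|\Theta_j(t_0)-t_0^*(j)|^2\le(2\pi)^DA\int|t_0(y)|^2\int\frac{|\chi(y-x)-\chi(-x)|^2}{k(x)}\,dx\,dy\le C\delta^2\|t_0\|^2 .$$

Moreover $\sum_j|t_0^*(j)|^2=(2\pi)^D\|t_0\|^2$. For $\delta$ small enough, it follows that

$$\|t_0\|^2\le\sum_j|\Theta_j(t_0)|^2\le2\sum_j|\Theta_j(t)|^2+C\int_{|y|>\delta}\frac{|t|^2}k,$$

where the last step applies the first inequality to $t-t_0$. Since $1/k$ is bounded on the unit ball, the proof is complete. □

## Appendix B. Some inequalities

**Theorem B.1** (van Trees inequality, Gill and Levit (1995)). *Let $\vartheta$ range over a compact box. Let the data have positive densities $p_\vartheta$, continuously differentiable in $\vartheta$, whose scores are centered with bounded second moments. Let the coordinates of $\vartheta$ be independent, with $C^1$ densities that vanish at the endpoints and have finite Fisher informations $\mathcal I_j$. Then every estimator satisfies*

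$$\mathbb E(\widehat\vartheta_j-\vartheta_j)^2\ge\big(\mathbb E(\partial_j\log p_\vartheta)^2+\mathcal I_j\big)^{-1},$$

*where the expectations are taken under the joint law of $\vartheta$ and the data.*

**Theorem B.2** (van der Corput's lemma, Stein (1993), Chapter VIII, Section 1.2). *Let $\Phi$ be real and smooth, with $|\Phi''|\ge\lambda>0$ on an interval. Let $F$ be smooth and compactly supported in that interval. Then*

$$\Big|\int e^{\mathrm i\Phi}F\Big|\le C\lambda^{-1/2}\int|F'|,$$

*where $C$ is a universal constant.*
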